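# An Exact Volume Formula for Unblocked Interior Point Warmstarts Based on a Lattice Tiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warmstarted Interior Point Method (IPM) makes little progress if its Newton step is blocked by the boundary of the positive orthant. We ask how large the set of unblocked starting points is, and answer this exactly for convex quadratic programs with a strictly feasible primal-dual point. Fix the complementarity products, the target and a safety margin. In logarithmic coordinates, the starting points that accept a full Newton step with this margin tile space under a lattice that does not depend on the problem. Their volume is therefore the same for all such problems with $n$ variables. The tiling yields a finite unblocking procedure that changes only components violating the margin. We then consider starting points whose products equal the target and whose logarithms carry independent $N(0,\sigma^2)$ errors. For a fixed margin, the largest $\sigma$ that can be tolerated has order $(\ln n)^{-1/2}$ for every problem, provided the errors are centered at the best point. In the worst case this order falls to exactly $n^{-1/8}$ at the best point of the central path, and to $n^{-1/4}$ at the targeted center.

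**Key words.** interior-point methods, warm-start, quadratic programming, lattice tiling

**AMS subject classifications.** 90C51, 90C20, 52C22

## 1. Introduction.

IPMs are often asked to solve a problem for which an approximate solution is already at hand. It may come from a related problem [3, 5, 8, 16, 18] or from a learned predictor [6]. Such a point is of little use if it causes *blocking*, that is, if only a short step along the Newton direction keeps the variables positive.

Gondzio and Grothey [9] proposed to regard the starting point as a parameter of the Newton step. By differentiating the step, they showed that sufficiently mild blocking can be removed by a small perturbation. For practical use they gave a heuristic that adjusts the blocking components alone.

Their viewpoint raises a global question. *How large is the set of all starting points that do not block, and how does its size depend on the problem?* One might expect it to shrink when the problem is ill-conditioned or its variables are strongly coupled. The analyses we know of certify neighborhoods of a central point and do not determine the size of this set.

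We show that its volume in logarithmic coordinates does not depend on the problem at all. Here is a special case. Take any strictly feasible convex quadratic program (QP), a target $\mu>0$, and any positive point with $x_iz_i=\mu$, however infeasible. There is *exactly one* way to multiply each $x_i$ by an integer power of two, dividing $z_i$ by the same power, so that the new Newton step satisfies
$$-\tfrac13\le \Delta x_i/x_i=-\Delta z_i/z_i<\tfrac13\qquad\text{for all } i .$$
The starting points with this property therefore tile space and have logarithmic volume $(\ln 2)^n$.

Volume alone does not say whether an inexact prediction is likely to fall in this set. Our second thread concerns random errors. We show that no problem tolerates independent errors better than a suitable separable one. For log-normal errors and equal products, every problem has a point that does as well up to a constant factor in the error size. The central path can fall short of this by a power of $n$.

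Section 2 fixes the notation and section 3 reviews earlier work. Section 4 proves the tiling and derives the unblocking procedure. Section 5 treats random starting points, and section 6 concludes.

## 2. Notation and background.

We consider the problem
$$\min\ c^Tx+\tfrac12x^TQx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$
where $x\in\mathbb R^n$, $Q$ is symmetric positive semidefinite, and $A$ has full row rank (possibly no rows). The linear optimality conditions define the $n$-dimensional affine space
$$\mathcal F=\{(u,v): Au=b,\ v=c+Qu-A^Ty\ \text{for some } y\}.$$
**Throughout we assume that $\mathcal F$ contains a point $(\hat x,\hat z)>0$.** This point need not be known. Any two points of $\mathcal F$ satisfy
$$(u-u')^T(v-v')=(u-u')^TQ(u-u')\ge0. \tag{2}$$
We write $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. Products and scalar functions of vectors are taken componentwise.

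Given $(x,y,z)$ with $x,z>0$ and a target $\mu\ge0$, the Newton direction solves
$$\begin{aligned}-Q\Delta x+A^T\Delta y+\Delta z&=c+Qx-A^Ty-z,\\ A\Delta x&=b-Ax,\\ z\,\Delta x+x\,\Delta z&=\mu\mathbf 1-xz .\end{aligned} \tag{3}$$
This system is nonsingular. The *Newton point* $(x^+,z^+)=(x+\Delta x,z+\Delta z)$ is the unique point of $\mathcal F$ with $z_ix_i^++x_iz_i^+=\mu+x_iz_i$ for all $i$. It does not depend on $y$.

We keep the products $\pi_i=x_iz_i$ fixed, so that our modifications never affect centrality. Starting points are then parametrized by $w\in\mathbb R^n$:
$$x_i=\sqrt{\pi_i}\,e^{w_i},\qquad z_i=\sqrt{\pi_i}\,e^{-w_i}. \tag{4}$$
Volume always means Lebesgue measure in $w$. It is unaffected by a change of units of the variables.

Put $s_i=(\mu+\pi_i)/(2\sqrt{\pi_i})$ and define the lines
$$L_i(t)=\{(u,v)\in\mathbb R^2: e^{-t}u+e^{t}v=2s_i\}. \tag{5}$$
The Newton point is the point of $\mathcal F$ whose $i$th pair lies on $L_i(w_i)$ for every $i$. Hence there is a continuous function $d=d(w)\in\mathbb R^n$ with
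$$x_i^+=s_ie^{w_i}(1+d_i),\qquad z_i^+=s_ie^{-w_i}(1-d_i). \tag{6}$$
The Newton point is positive exactly when $\|d\|_\infty<1$.

For $\beta_i\in(0,1)$ we call component $i$ *unblocked at level $\beta_i$* if $|d_i|\le\beta_i$, and we set
$$\gamma_i=\frac{1+\beta_i}{1-\beta_i},\qquad \ell_i=\ln\gamma_i=2\operatorname{artanh}\beta_i. \tag{7}$$
This covers the usual stepsize rule. For $0<\tau<\frac12$, the conditions $x_i^+\ge\tau x_i$ and $z_i^+\ge\tau z_i$ correspond to $\beta_i=1-2\tau\pi_i/(\mu+\pi_i)$.

If all $\pi_i=\mu$, then $d=\Delta x/x=-\Delta z/z$. The longest common primal-dual stepsize that preserves nonnegativity is then $1/\|d\|_\infty$.

## 3. Known guarantees and related techniques.

Earlier guarantees against blocking fall into three groups.

(i) *Fixed start, varying data.* References [8, 17, 18] bound the changes in the data that one correction step can absorb. We fix the data and vary the start.

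(ii) *Local unblocking.* Theorem 1 of [9] applies to well-centered points whose Newton point has only sufficiently small negative components. Its construction uses a strictly feasible point. The implemented heuristic of [9] has no convergence guarantee.

(iii) *Neighborhoods of a center.* For $\pi_i=\mu$, the variables $w$ and $d$ are those of Permenter's log-domain method [14]. He shows that a damped iteration on all components converges globally to the center $w^*$. He also shows that full steps converge quadratically on a region contained in the ball $\|w-w^*\|^2\le\frac12$. This ball has volume $n^{-n/2}e^{O(n)}$. Recent warmstart analyses such as [5] also measure proximity in Euclidean local norms. The $4$-norm, used to control steps by Mądry [11], allows errors of order $n^{-1/4}$ in all components. Robust IPMs [4] allow much larger errors in the scaling matrix, but retain an accurate iterate. Here the iterate itself is wrong.

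We borrow several ideas from other areas. Lemma 1 is a standard fact of monotropic programming [15], and for hyperbolas it gives the weighted centers [10]. The selection rule in section 4.3 is Murty's [13]. Theorem 3 is a continuous counterpart of the refined index bijection for unique sink orientations of grids [7], and its proof adapts the moment argument of Campi and Garatti [2]. Lemma 3 uses Minty's parametrization [12]. We know of no earlier statement of the tiling, the volume formula, or the thresholds $(\ln n)^{-1/2}$ and $n^{-1/8}$.

## 4. Unblocking by rescaling.

### 4.1. Geometry of the Newton step.

We first replace the lines (5) by more general curves. Call a plane curve *admissible* if it is the graph $v=g(u)$ of a decreasing homeomorphism $g$ of $\mathbb R$ onto itself, or of $(0,\infty)$ onto itself.

**Lemma 1.** *For any admissible curves $\Gamma_1,\dots,\Gamma_n$ there is exactly one $(u,v)\in\mathcal F$ with $(u_i,v_i)\in\Gamma_i$ for all $i$.*

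*Proof.* Distinct points on an admissible curve satisfy $(u_i-u_i')(v_i-v_i')<0$. Uniqueness therefore follows from (2).

For existence let $\Gamma_i$ be the graph of $g_i$, and let $\phi_i$ be an antiderivative of $\hat z_i-g_i$. This derivative is increasing and changes sign, so $\phi_i$ is convex, is bounded below, and has bounded level sets. If the domain is $(0,\infty)$, extend $\phi_i$ by its limit at $0$ and by $+\infty$ to the left of $0$. The function
$$\tfrac12(u-\hat x)^TQ(u-\hat x)+\sum_i\phi_i(u_i)$$
is lower semicontinuous, coercive and finite at $\hat x$. It therefore has a minimizer $u$ subject to $Au=b$.

Suppose $u_i=0$ for some $g_i$ with domain $(0,\infty)$. Since $g_i(0+)=\infty$, the derivative along the segment from $u$ to $\hat x$ tends to $-\infty$ at $u$, contradicting minimality. Thus the function is differentiable at $u$, and $Q(u-\hat x)+\hat z-g(u)$ lies in the range of $A^T$. Since $(\hat x,\hat z)\in\mathcal F$, this gives $(u,g(u))\in\mathcal F$. ∎

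The next lemma locates the Newton point relative to the lines of other starting points. Set $\operatorname{artanh}d=\pm\infty$ when $\pm d\ge1$. Let $J_i(w)$ be the open interval with endpoints $w_i$ and $w_i+2\operatorname{artanh}d_i(w)$.

**Lemma 2.** *The pair $(x_i^+,z_i^+)$ lies strictly below $L_i(t)$ if and only if $t\in J_i(w)$. It lies on $L_i(t)$ if and only if $t$ is one of the two endpoints.*

*Proof.* With $h=e^{t-w_i}$, equation (6) gives
$$e^{-t}x_i^++e^tz_i^+-2s_i=\frac{s_i}{h}\,(h-1)\big((1-d_i)h-(1+d_i)\big).$$
For $|d_i|<1$ this is negative exactly between its roots $h=1$ and $h=(1+d_i)/(1-d_i)$. The last factor is negative for all $h>0$ if $d_i\ge1$, and positive for all $h>0$ if $d_i\le-1$. ∎

### 4.2. The tiling.

We can now prove the main result. It allows any prescribed subset of the components to be changed.

**Theorem 1.** *Let $(x,z)>0$ and $\mu\ge0$. Let $\mathcal I\subseteq\{1,\dots,n\}$ be nonempty, with $\beta_i\in(0,1)$ for $i\in\mathcal I$.*

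(a) *There is exactly one $k\in\mathbb Z^{\mathcal I}$ such that replacing $(x_i,z_i)$ by $(\gamma_i^{k_i}x_i,\gamma_i^{-k_i}z_i)$ for $i\in\mathcal I$ gives*
$$-\beta_i\le d_i<\beta_i\qquad(i\in\mathcal I). \tag{8}$$

(b) *With the components outside $\mathcal I$ held fixed,*
$$\operatorname{vol}\{w_{\mathcal I}: |d_i(w)|\le\beta_i\ \text{for all } i\in\mathcal I\}=\prod_{i\in\mathcal I}\ln\frac{1+\beta_i}{1-\beta_i}. \tag{9}$$

*Proof.* For $i\in\mathcal I$ and $t\in w_i+\ell_i\mathbb Z$, consider the half-open segment
$$\Sigma_i(t)=\{(s_ie^t(1+\delta),\,s_ie^{-t}(1-\delta)):-\beta_i\le\delta<\beta_i\}\subset L_i(t).$$
By (7),
$$e^t(1+\beta_i)=e^{t+\ell_i}(1-\beta_i),\qquad e^{-t}(1-\beta_i)=e^{-t-\ell_i}(1+\beta_i).$$
So the missing endpoint of $\Sigma_i(t)$ is the included endpoint of $\Sigma_i(t+\ell_i)$. The segments therefore partition a polygonal curve $\Gamma_i$. This curve is the graph of a decreasing homeomorphism of $(0,\infty)$. For $i\notin\mathcal I$ put $\Gamma_i=L_i(w_i)$.

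Let $(u,v)$ be the point given by Lemma 1. For $i\in\mathcal I$, its $i$th pair lies on exactly one segment $\Sigma_i(w_i+k_i\ell_i)$. Hence $(u,v)$ is the Newton point of the start modified by $k$, and (8) holds. Conversely, if $k'$ satisfies (8), then its Newton point lies on all the curves $\Gamma_i$. That point equals $(u,v)$, so $k'=k$. This proves (a).

Let $T(\beta)$ be the Borel set of all $w_{\mathcal I}$ satisfying (8). By (a), it meets every coset of the lattice $\prod_{\mathcal I}\ell_i\mathbb Z$ exactly once. Consequently
$$\operatorname{vol}T(\beta)=\int_{\prod_{\mathcal I}[0,\ell_i)}\#\{k: w_{\mathcal I}+k\ell\in T(\beta)\}\,dw_{\mathcal I}=\prod_{i\in\mathcal I}\ell_i .$$
The set in (9) contains $T(\beta)$ and is contained in $T(\beta')$ whenever $\beta_i<\beta_i'<1$ for all $i\in\mathcal I$. Letting $\beta'\to\beta$ proves (b). ∎

For example, take the affine scaling direction ($\mu=0$) and the stepsize factor $0.995$, so that $\tau=0.005$. Whatever the products $\pi_i$, the starting points that accept a full step have volume $(\ln199)^n$.

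Rounding a central point to the lattice would not prove part (a). We will see in section 5.3 that rounding can leave a stepsize of $O(n^{-1/2})$.

**Corollary 1.** *The map $w\mapsto d(w)$ is a homeomorphism from $\{w:(x^+,z^+)>0\}$ onto $(-1,1)^n$. If a Borel set $B\subseteq(-1,1)^n$ is invariant under sign changes of the coordinates, then*
$$\operatorname{vol}\{w:d(w)\in B\}=\int_B\prod_{i=1}^n\frac{d\delta_i}{1-\delta_i^2}.$$

*Proof.* Prescribe $d\in(-1,1)^n$. By (6), the Newton point must lie on the positive hyperbolas $u_iv_i=s_i^2(1-d_i^2)$. Lemma 1 gives exactly one such point of $\mathcal F$, and (6) then gives exactly one $w$. A continuous bijection between open subsets of $\mathbb R^n$ is a homeomorphism.

Both sides of the formula define $\sigma$-finite measures in $(|d_1|,\dots,|d_n|)\in[0,1)^n$. By (9) they agree on all boxes $\prod[0,\beta_i]$, so they are equal. ∎

The new products are $x_i^+z_i^+=s_i^2(1-d_i^2)$. Consider any neighborhood of the central path defined through these products, such as $N_2$ or $N_{-\infty}$. The starting points that reach it in one full step thus have a volume independent of $A$, $b$, $c$ and $Q$.

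### 4.3. Implementation.

The point of Theorem 1 can be found without knowing $(\hat x,\hat z)$. Call component $i$ *accepted* if $-\beta_i\le d_i<\beta_i$.

> **Algorithm: Unblocking by Rescaling**
>
> 1. Choose the levels $\beta_i\in(0,1)$ and compute the Newton point.
> 2. If all components are accepted, stop. Otherwise let $i$ be the smallest index that is not.
> 3. If $d_i\ge\beta_i$, replace $(x_i,z_i)$ by $(\gamma_ix_i,z_i/\gamma_i)$. Otherwise replace it by $(x_i/\gamma_i,\gamma_iz_i)$.
> 4. Update the Newton point and return to step 2.

Step 4 needs only the sensitivity vector of [9, (13)]. Let $(t_x,t_y,t_z)$ solve (3), before the change, with right-hand side $(0,0,-e_i)$. Moving the Newton point along $(t_x,t_z)$ keeps it in $\mathcal F$ and on every line except the $i$th. If $(x_i',z_i')$ is the new pair, the new Newton point is therefore exactly
$$(x^+,z^+)+\frac{\mu+\pi_i-z_i'x_i^+-x_i'z_i^+}{z_i't_{x,i}+x_i't_{z,i}}\,(t_x,t_z).$$
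The denominator is nonzero because the new system is nonsingular. Each pass costs one backsolve and one rank-one update.

**Theorem 2.** *From any $(x,z)>0$, the algorithm stops after finitely many passes at the point of Theorem 1(a) for $\mathcal I=\{1,\dots,n\}$.*

*Proof.* We show by induction on $j$ that, from any start, finitely many passes with indices at most $j$ make components $1,\dots,j$ accepted. The case $j=0$ is trivial.

Let $w^*$ be the point of Theorem 1(a) for $\mathcal I=\{1,\dots,j\}$. Passes with indices at most $j$ do not alter $w^*$. By induction we reach a point $w$ at which components $1,\dots,j-1$ are accepted. Let $(u,v)$ and $(u^*,v^*)$ be the Newton points of $w$ and $w^*$. For $i\ne j$ their $i$th pairs lie on the same curve $\Gamma_i$, so $(u_i-u_i^*)(v_i-v_i^*)\le0$.

Suppose $d_j(w)\ge\beta_j$. If $w_j^*\le w_j$, then
$$u_j\ge s_je^{w_j}(1+\beta_j)>u_j^*,\qquad v_j\le s_je^{-w_j}(1-\beta_j)<v_j^*,$$
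which contradicts (2). Hence $w_j^*>w_j$. In the same way, $d_j(w)<-\beta_j$ implies $w_j^*<w_j$.

Each pass with index $j$ thus reduces the integer $|w_j-w_j^*|/\ell_j$ by one. Only finitely many such passes occur, and by induction only finitely many other passes follow each of them. ∎

This confirms one form of the premise of [9]: repeatedly changing only offending components suffices, however severe the blocking. We do not claim a polynomial bound on the number of passes, or that the total change is small.

## 5. Randomly perturbed starting points.

### 5.1. An exact law.

The components of the Newton step are coupled through $A$ and $Q$. After a suitable transformation they nevertheless become independent. This holds even when blocked starting points are included.

**Theorem 3.** *Fix $\pi>0$ and $\mu\ge0$. Let $w_1,\dots,w_n$ be independent with atomless laws $\nu_1,\dots,\nu_n$. Then the variables $r_i=\nu_i(J_i(w))$ are independent and uniformly distributed on $[0,1]$.*

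*Proof.* Fix integers $K_i\ge1$ and draw $K_i$ samples from each $\nu_i$, all independently. A *selection* $w$ chooses one sample for each component. Call it *good* if, for every $i$, no sample of component $i$ lies in $J_i(w)$.

Let $\Gamma_i$ be the upper envelope of the $K_i$ sampled lines $L_i(t)$. It is admissible. By Lemma 2, a selection is good exactly when its Newton point lies on all the envelopes. By Lemma 1, exactly one point of $\mathcal F$ does so. The good selections are therefore those whose lines pass through this point, and there is at least one.

If there are two, Lemma 2 shows that for some selection $w$ an unselected sample is an endpoint of some $J_i(w)$. This has probability zero, because unselected samples are independent of $w$ and their laws are atomless. So almost surely exactly one selection is good.

There are $\prod K_i$ selections. Conditioning on the selected samples shows that each is good with probability $\mathbb E\prod(1-r_i)^{K_i-1}$. Hence
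$$\mathbb E\prod_i(1-r_i)^{K_i-1}=\prod_i\frac1{K_i}.$$
These are the mixed moments of independent uniform variables, and moments determine a law on $[0,1]^n$. ∎

**Corollary 2.** *In the setting of Theorem 3 let $\rho_i=\max_t\nu_i([t-\ell_i/2,t+\ell_i/2])$. The number of components unblocked at their levels $\beta_i$ is stochastically dominated by a sum of independent Bernoulli variables with means $\rho_i$. In particular, all components are unblocked with probability at most $\prod\rho_i$. A separable problem attains equality.*

*Proof.* If $|d_i|\le\beta_i$, then $J_i(w)$ has length at most $\ell_i$, so $r_i\le\rho_i$. Now apply Theorem 3.

For equality let $t_i$ attain the maximum. Take $c=0$, $Q=\operatorname{diag}(e^{-2t_i})$ and no equality constraints. Then (6) gives $d_i=\tanh(t_i-w_i)$. ∎

### 5.2. The best starting point.

We next show that every problem comes close to this bound when the errors are log-normal. For the rest of section 5, **all products equal the target $\mu>0$**, all levels equal $\beta$, and
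$$w=\bar w+\xi,\qquad \xi\sim N(0,\sigma^2I).$$
Independent, identically distributed, mean-zero Gaussian errors in $\ln x_i$ and $\ln z_i$ lead to this model once each pair is multiplied by a common factor that restores the product $\mu$.

Our candidates for the base point $\bar w$ come from weighted centers. For $\bar p>0$, let $(\bar u,\bar v)$ be the positive point of $\mathcal F$ with $\bar u_i\bar v_i=\mu\bar p_i^2$, and set $\bar w(\bar p)=\frac12\ln(\bar u/\bar v)$. The corresponding start (4) is this center with its products reset to $\mu$. The choice $\bar p=\mathbf 1$ gives the targeted center, and the choices $\bar p=\lambda\mathbf 1$, $\lambda>0$, give the central path.

With $\bar w=\bar w(\bar p)$, introduce coordinates $(p,q)$ by
$$u=\sqrt\mu\,e^{\bar w}(p+q),\qquad v=\sqrt\mu\,e^{-\bar w}(p-q).$$

**Lemma 3.** *There is a matrix $H$, continuous in $\bar p$ and with $\|H\|\le1$, such that the Newton point of $\bar w+\xi$ is the unique solution of*
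$$q=H(p-\bar p),\qquad p=\operatorname{sech}\xi+q\tanh\xi. \tag{10}$$
*Moreover, $d=q\operatorname{sech}\xi-\tanh\xi$.*

*Proof.* The weighted center has coordinates $(\bar p,0)$, so (2) gives $\|q\|\le\|p-\bar p\|$ on $\mathcal F$. Since $\dim\mathcal F=n$, this space is the graph $q=H(p-\bar p)$ of a matrix with $\|H\|\le1$.

The map $(u,v)\mapsto uv$ is a continuous bijection from the positive part of $\mathcal F$ onto $(0,\infty)^n$, and hence a homeomorphism. So $\bar w$ is continuous in $\bar p$. If $P'$ and $Q'$ hold the $p$- and $q$-coordinates of a fixed basis of the direction space of $\mathcal F$, then $H=Q'(P')^{-1}$, which is continuous too.

The lines (5) become $p\cosh\xi-q\sinh\xi=\mathbf 1$. Equation (6) gives $q=\sinh\xi+d\cosh\xi$. ∎

Write $[t]_a$ for $t$ truncated to $[-a,a]$. For $0<\theta<1$ and $\delta>0$ we use a truncated form of (10):
$$q=H\big(f(\xi,q)-\bar p\big),\qquad f_i(\xi,q)=\operatorname{sech}[\xi_i]_\theta+[q_i]_\delta\tanh[\xi_i]_\theta. \tag{11}$$
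The map $f$ is $\theta$-Lipschitz in $q$. By the contraction principle, (11) has a unique solution $q(\xi)$, which is continuous in $(\bar p,\xi)$ and bounded in $\xi$.

**Lemma 4.** *If the solution of (11) satisfies*
$$\|\mathbb E\,q(\xi)\|_\infty+\frac{\theta(\theta+\delta)}{1-\theta}\le\delta, \tag{12}$$
*then $\|d(\bar w+\xi)\|_\infty\le\theta+\delta$ with probability at least $1-4ne^{-\theta^2/(2\sigma^2)}$.*

*Proof.* The map $f$ is $(\theta+\delta)$-Lipschitz in $\xi$. Hence $q(\xi)$ is Lipschitz with constant $\Lambda=(\theta+\delta)/(1-\theta)$. Gaussian concentration [1, Theorem 5.6] states that a real $\Lambda$-Lipschitz function $F$ satisfies
$$\mathbb P\big(|F(\xi)-\mathbb EF(\xi)|>\Lambda\theta\big)\le2e^{-\theta^2/(2\sigma^2)}.$$
Apply this to each $q_i$, and with constant $1$ to each $\xi_i$. By (12), with the stated probability we have $\|q\|_\infty\le\delta$ and $\|\xi\|_\infty\le\theta$. No truncation is then active, so $(f,q)$ solves (10). Lemma 3 gives $\|d\|_\infty\le\theta+\delta$. ∎

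The fluctuations of $q$ are thus harmless, and only its mean can cause blocking. We choose the weights so that the mean vanishes.

**Theorem 4.** *Let $\pi=\mu\mathbf 1>0$ and $\xi\sim N(0,\sigma^2I)$ with $\sigma>0$.*

(a) *For every $\bar w\in\mathbb R^n$ and $\beta\in(0,1)$,*
$$\mathbb P(\|d(\bar w+\xi)\|_\infty\le\beta)\le\mathbb P(|\xi_1|\le\operatorname{artanh}\beta)^n .$$

(b) *For every $\theta\in(0,\frac14]$ there is a $\bar p$ with $\|\bar p-\mathbf 1\|_\infty\le\theta^2$ such that*
$$\mathbb P\big(\|d(\bar w(\bar p)+\xi)\|_\infty\le\theta+2\theta^2\big)\ge1-4ne^{-\theta^2/(2\sigma^2)} .$$

*Proof.* Part (a) is Corollary 2, since among intervals of given length the one centered at the mean has the largest Gaussian measure.

For (b) take $\delta=2\theta^2$. Since $0\le1-\operatorname{sech}t\le t^2/2$, we always have $|f_i-1|\le\theta^2/2+2\theta^3\le\theta^2$. The map
$$\bar p\mapsto\mathbb E f(\xi,q(\xi)),$$
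in which $H$ and $q(\xi)$ depend on $\bar p$, therefore sends the cube $\|\bar p-\mathbf 1\|_\infty\le\theta^2$ into itself. It is continuous by dominated convergence, so Brouwer's theorem gives a fixed point.

At this point (11) yields $\mathbb Eq=0$. Condition (12) reduces to $1+2\theta\le2(1-\theta)$, which holds for $\theta\le\frac14$. Lemma 4 completes the proof. ∎

To compare the two parts, fix $\alpha>0$ and $\beta$, put $\sigma=\alpha/\sqrt{2\ln n}$, and let $n\to\infty$.

- If $\alpha>\operatorname{artanh}\beta$, then $n\,\mathbb P(|\xi_1|>\operatorname{artanh}\beta)\to\infty$. The probability of being unblocked at level $\beta$ tends to $0$ for every base point.
- If $\alpha<\frac14$ and $\alpha+2\alpha^2<\beta$, take $\theta$ slightly above $\alpha$. The probability tends to $1$ at the base point of (b).

Both limits are uniform over all problems. For $\beta\le\frac14$ the transition thus occurs between $\alpha=\beta-2\beta^2$ and $\alpha=\operatorname{artanh}\beta$. These bounds agree to first order in $\beta$.

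### 5.3. Comparison with central points.

The weights in Theorem 4 are close to one, so one may ask whether they are needed. The next theorem shows that they are.

**Theorem 5.** *In the model of section 5.2 fix $\beta\in(0,1)$, and let $n\to\infty$ and $\sigma=\sigma_n\to0$.*

(a) *If $\sigma n^{1/4}\to0$, then $\|d(\bar w(\mathbf 1)+\xi)\|_\infty\le\beta$ with probability tending to one, uniformly over all problems. There is a sequence of linear programs, with $\mu=1$, on which this norm tends to infinity in probability whenever $\sigma n^{1/4}\to\infty$.*

(b) *If $\sigma n^{1/8}\to0$, there are scalars $\lambda=\lambda(\sigma,\beta)$ such that $\|d(\bar w(\lambda\mathbf 1)+\xi)\|_\infty\le\beta$ with probability tending to one, uniformly over all problems. There is a sequence of QPs on which this norm tends to infinity in probability, for any choice of $\lambda$ and $\mu$, whenever $\sigma n^{1/8}\to\infty$.*

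*Proof. The guarantees.* Take $\delta=\beta/2$ and $\theta=\beta/8$. The second term of (12) is then at most $\delta/2$, and $ne^{-\theta^2/(2\sigma^2)}\to0$. By Lemma 4 it suffices to show $\|\mathbb Eq\|\to0$.

Write $S_i=\operatorname{sech}[\xi_i]_\theta$ and $T_i=\tanh[\xi_i]_\theta$. Equation (11) gives $\|q\|\le\|S-\bar p\|+\theta\|q\|$, so $\|q\|\le2\|S-\bar p\|$. Also $\mathbb E(S_i-1)^2\le3\sigma^4/4$. For both $\bar p=\mathbf 1$ and $\bar p=\mathbb ES$ we obtain
$$\mathbb E\|q\|^2\le3n\sigma^4. \tag{13}$$
This proves the guarantee in (a).

For (b) take $\lambda=\mathbb ES_1$, so that $\mathbb Eq=H\,\mathbb E(T[q]_\delta)$. Let $q'$ solve (11) after the sign of $\xi_i$ is reversed. With $q$ held fixed, the reversal changes $f$ by at most $2|\xi_iq_i|$ in norm. Hence $\|q-q'\|\le4|\xi_iq_i|$. The reversal preserves the law of $\xi$, so
$$|\mathbb E\,T_i[q_i]_\delta|=\tfrac12\big|\mathbb E\,T_i([q_i]_\delta-[q_i']_\delta)\big|\le2\,\mathbb E\,\xi_i^2|q_i|\le2\sqrt3\,\sigma^2(\mathbb Eq_i^2)^{1/2}.$$
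With (13) this gives $\|\mathbb Eq\|\le6\sqrt n\,\sigma^4\to0$.

*The example for* (a). Index the variables by $0,\dots,k$ and put $a=(1,k^{-1/2},\dots,k^{-1/2})$. Minimize $\mathbf 1^Tx$ subject to $a^Tx=a^T\mathbf 1$ and $x\ge0$. The center for $\mu=1$ is $x=z=\mathbf 1$.

The Newton point from $w=\xi$ has $z^+=\mathbf 1-ya$ and $x^+=2e^\xi-e^{2\xi}z^+$. The equality constraint gives
$$y=\frac{\sum_ja_j(e^{\xi_j}-1)^2}{\sum_ja_j^2e^{2\xi_j}}. \tag{14}$$
The denominator tends to $2$ in probability. The numerator has mean $(1+o(1))\sqrt k\,\sigma^2\to\infty$ and bounded variance. Thus $d_0=1-e^{\xi_0}(1-y)\to\infty$ in probability.

*The example for* (b). Take $n=4k+2$ variables, consisting of two special ones $0$ and $0'$, a group of $2k$ single ones, and $k$ pairs. Put $h=e_0-e_{0'}$. Let $g$ equal $1/(4\sqrt k)$ on the single variables, $-1/(4\sqrt k)$ on the paired ones, and $0$ on the special ones. Let $P$ be the orthogonal projector onto the span of the vectors $e_i-e_j$ over all pairs $(i,j)$. Define
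$$H=P+hg^T+gh^T,\qquad Q=(I-H)(I+H)^{-1}.$$
The vectors $g$, $h$, $\mathbf 1$ and the range of $P$ are mutually orthogonal. Hence $H$ has eigenvalues $0$, $1$ and $\pm1/\sqrt2$, and $H\mathbf 1=0$. It follows that $Q$ is symmetric positive semidefinite and $Q\mathbf 1=\mathbf 1$.

The problem $\min\{\frac12x^TQx:x\ge0\}$ has central path $x=z=\sqrt\mu\,\mathbf 1$. For every $\lambda$ and $\mu$ we therefore have $\bar w=0$, and $\mathcal F$ is given by $q=Hp$.

Now write $S=\operatorname{sech}\xi$ and $T=\tanh\xi$, without truncation. In (10) put $t=g^Tp$ and $\varepsilon=h^Tp$. Then $q_0=t=-q_{0'}$, so
$$|\varepsilon|=|S_0-S_{0'}+t(T_0+T_{0'})|\le1+2|t|.$$
A single variable has $p_j=S_j+\varepsilon g_jT_j$. A pair has $q_i=\varepsilon g_i+(p_i-p_j)/2$ and $q_j=\varepsilon g_i-(p_i-p_j)/2$. Solving its two equations gives
$$p_i+p_j=S_i+S_j+\chi_{ij}(S_i-S_j)+\varepsilon g_i\big((1+\chi_{ij})T_i+(1-\chi_{ij})T_j\big),$$
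where $\chi_{ij}=(T_i-T_j)/(2-T_i-T_j)\in(-1,1)$. Summing with the weights $g$, we get $t=W+\varepsilon C$, where $|C|\le\|g\|^2=\frac14$ and
$$W=g^TS-\frac1{4\sqrt k}\sum_{\text{pairs}}\chi_{ij}(S_i-S_j).$$
In particular, $|W|\le2|t|+1$.

The variable $W$ is a sum of $3k$ independent terms of size $O(k^{-1/2})$, so its variance is bounded. To find its mean, note that $\mathbb E\,g^TS=0$, average over $\xi\mapsto-\xi$, and use $T_i^2=1-S_i^2$:
$$\mathbb EW=\frac{\sqrt k}4\;\mathbb E\,\frac{(S_i-S_j)^2(S_i+S_j)}{4-(T_i+T_j)^2}.$$
Write $\xi=\sigma\zeta$ with $\zeta$ standard normal. The fraction is nonnegative, and divided by $\sigma^4$ it tends pointwise to $(\zeta_i^2-\zeta_j^2)^2/8$, whose mean is $\frac12$. Fatou's lemma gives $\mathbb EW\ge(1-o(1))\sqrt k\,\sigma^4/8\to\infty$. So $|t|\to\infty$, and $|d_0|=|tS_0-T_0|\to\infty$ in probability. ∎

Table 1 collects the results. Its first row is the familiar $4$-norm scale.

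**Table 1.** *Order of the largest tolerable $\sigma$ at a fixed level $\beta$, with all products equal to the target.*

| base point | order of $\sigma$ | sharp for |
|---|---|---|
| targeted center | $n^{-1/4}$ | the worst problem |
| best point of the central path | $n^{-1/8}$ | the worst problem |
| best point overall | $(\ln n)^{-1/2}$ | every problem |

The linear example also justifies the remark on rounding in section 4.2. Let $\ell=2\operatorname{artanh}\beta$. On the grid $(\ell/2+\ell\mathbb Z)^n$, the points nearest to the center have $|\xi_j|=\ell/2$. By (14), $y$ then has order $\sqrt n$, so the stepsize has order $n^{-1/2}$. Theorem 1 shows that the same grid nevertheless contains a point that accepts a full step.

## 6. Conclusions.

We have determined the volume of the set of unblocked starting points of a strictly feasible convex QP. For fixed products, target and margin, the data affect the position and shape of this set, but it always tiles space under the same lattice. Any starting point can therefore be unblocked in finitely many passes that rescale only offending components and preserve all complementarity products.

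For equal products and independent log-normal errors, the best attainable tolerance has order $(\ln n)^{-1/2}$ for every problem. Attaining it can require a base point that does not come from the central path.

The results concern one exact Newton step without correctors. Two algorithmic questions remain open. The first is whether some rule that rescales only offending components needs just polynomially many passes. The second is how to compute the weights of Theorem 4 efficiently, since we have proved only that they exist.
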